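# Controlled Sensing with Corrupted Commands and Limited Key: An Exact Exponent for Blind Adversaries and Uncomputability for Observing Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study non-adaptive controlled sensing when an adversary adds time-varying offsets to the commands and the decision maker must identify the hypothesis or report the attack. The commands may be random, and the decision maker's side information about them is a secret key of rate $R$. Performance is the exponent of the error probability without attack, subject to a vanishing error probability under attack. When the adversary does not see the observations, we determine the optimal exponent in single-letter form for every $R\geqslant0$. When the adversary sees past observations, we show that the optimal exponent is uncomputable: for every fixed $R$, no algorithm that receives the finite hypothesis set, alphabets and channels approximates it within a fixed additive error. The two exponents are nevertheless positive under the same simple condition.**

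## I. Introduction

In controlled sensing, an unknown hypothesis is inferred from observations whose distribution can be steered by actions [1], [2]. Chang, Wang and Bloch [3] asked what remains possible when an adversary corrupts the commands that select these actions. As in authentication [4], their decision maker may declare an attack instead of naming a hypothesis. They obtained the optimal Stein-type exponent for deterministic commands and independent and identically distributed (i.i.d.) corruptions, and left open the case of an adversary who sees the observations.

An adversary who can vary its offsets in time can turn deterministic commands into any actions it likes. The commands must then be random, as in dynamic watermarking [5], and what the decision maker knows about them matters. Known results suggest that seeing the observations should be of little use to the adversary. It does not change the Stein exponent of passive tests between convex sets of distributions [6], nor that of tests between adversarial channels with deterministic inputs or unlimited shared randomness [7]. For privately randomized inputs, [7] gives a positivity criterion and a lower bound, and lists the exponent as open. Related works study adversarial actuators in Markov decision processes [8] and message authentication against causal adversaries [9].

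We consider the model of [3] with random open-loop commands, in which the controller and the decision maker share a key of rate $R$. Against a *blind* adversary, we find the exact exponent. It equals the exponent of [3] for $R>0$ and is given by a new single-letter formula for $R=0$. Against an *observing* adversary, we prove that the exponent is uncomputable at every fixed key rate, when the hypotheses and alphabets are part of the input. Access to the observations thus turns a single-letter problem into one with no computable characterization.

The second result rests on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [10], [11]. The idea of letting time indices be the points of a permutation action, and of probing the action through entropies of randomly erased rows of bits, appears in the proof that quantum capacity is uncomputable [12]. We give a self-contained implementation of this idea, with constraints that an observing adversary can enforce.

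Section II fixes notation, and Section III states the model and results. Sections IV and V treat the blind adversary, Section VI treats the observing adversary, and Section VII works out an example.

## II. Notation

Logarithms are in base 2, $h_b$ is the binary entropy function, and $d_H$ is the Hamming distance. For a finite set $\mathcal X$, $\mathcal P_{\mathcal X}$ is the set of distributions on $\mathcal X$. Types and conditional types are written $\hat p_{x^n}$ and $\hat p_{y^n|x^n}$. For channels $P,P'$, we set $D(P\|P'|Q)\triangleq\sum_xQ(x)D(P(\cdot|x)\|P'(\cdot|x))$. For distributions $p,p'$ and $\ell\in[0,1]$, we set
$$c_\ell(p,p')\triangleq-\log\sum_{y:\,p(y)p'(y)>0}p(y)^\ell p'(y)^{1-\ell},$$
and $C(P\|P'|Q)\triangleq\max_\ell\sum_xQ(x)c_\ell(P(\cdot|x),P'(\cdot|x))$. These quantities may be infinite. Maps and memoryless channels act on sequences letter by letter. For a vector $U$ and a permutation $\pi$, $(U\circ\pi)_t\triangleq U_{\pi t}$.

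## III. Problem Formulation and Main Results

An *instance* consists of a finite set $\Theta$ of hypotheses, a finite group $(\mathcal A,+)$, a finite alphabet $\mathcal Y$, and channels $P^\theta$ from $\mathcal A$ to $\mathcal Y$. At time $t\in[1;n]$, a controller issues a command $A_t$, the adversary adds an offset $W_t$, and $Y_t$ is drawn from $P^\theta(\cdot|A_t+W_t)$. We write $(P^\theta\circ P_W)(y|a)\triangleq\sum_wP_W(w)P^\theta(y|a+w)$.

A policy of key rate $R$ consists of a joint distribution for $(K,A^n)$, where $K$ takes at most $2^{nR}$ values, and a decision function $\phi(K,Y^n)\in\Theta\cup\{-1\}$. The joint distribution is arbitrary, so $K$ may be a pre-shared key or a message sent over a secure link. For $R=0$ the decision depends on $Y^n$ alone.

The adversary knows $\theta$ and the policy, and has private randomness. It sees neither $K$ nor $A^n$. A *blind* adversary chooses $W^n$ with no further information. An *observing* adversary may also use $Y^{t-1}$ to choose $W_t$. For either class of attacks, let
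$$P^n_{E,0}\triangleq\max_\theta\mathbb P(\phi\neq\theta\mid\theta,\ W^n=0),\qquad P^n_{E,-1}\triangleq\max_\theta\sup_{\text{attack}}\mathbb P(\phi\notin\{\theta,-1\}\mid\theta,\text{attack}).$$

**Definition 1** (Achievability). *An exponent $\gamma$ is achievable if some sequence of policies satisfies $\liminf_n-\frac1n\log P^n_{E,0}\geqslant\gamma$ and $P^n_{E,-1}\to0$. The supremum of achievable exponents is $\gamma_{\rm b}(R)$ for blind adversaries and $\gamma_{\rm o}(R)$ for observing adversaries.*

For deterministic commands and i.i.d. offsets, the optimal exponent is [3, Theorem 2]
$$\gamma^*\triangleq\sup_Q\min_{\theta\neq\theta'}\min\Big(\min_{P_W}D(P^\theta\circ P_W\|P^{\theta'}|Q),\ C(P^\theta\|P^{\theta'}|Q)\Big).\tag{1}$$

A *design* $\nu$ is a finitely supported distribution on $\mathcal P_{\mathcal A}$. Let $Q\sim\nu$ and, given $Q$, let $A,A'$ be independent with law $Q$. For $\theta\neq\theta'$, define
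$$\begin{aligned}
D^=_{\theta\theta'}(\nu)&\triangleq\mathbb E\Big[\min_{P_W}D(P^\theta\circ P_W\|P^{\theta'}|Q)\Big],\\
D^\times_{\theta\theta'}(\nu)&\triangleq\mathbb E\Big[\sum_{a'}Q(a')\min_{P_W}\sum_aQ(a)D\big((P^\theta\circ P_W)(\cdot|a)\,\big\|\,P^{\theta'}(\cdot|a')\big)\Big],\\
C^=_{\theta\theta'}(\nu)&\triangleq\max_\ell\mathbb E\big[c_\ell(P^\theta(\cdot|A),P^{\theta'}(\cdot|A))\big],\\
C^\times_{\theta\theta'}(\nu)&\triangleq\max_\ell\mathbb E\big[c_\ell(P^\theta(\cdot|A),P^{\theta'}(\cdot|A'))\big].
\end{aligned}$$

**Theorem 2.** *For every instance, $\gamma_{\rm b}(R)=\gamma^*$ for all $R>0$, and*
$$\gamma_{\rm b}(0)=\sup_\nu\min_{\theta\neq\theta'}\min\big(D^=_{\theta\theta'}(\nu),D^\times_{\theta\theta'}(\nu),C^=_{\theta\theta'}(\nu),C^\times_{\theta\theta'}(\nu)\big).\tag{2}$$
*Designs with at most $3|\Theta|^2$ atoms suffice. For rational channels, both values are computable to any precision.*

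**Theorem 3.** *Fix $R\geqslant0$ and $\Delta>0$. No algorithm, given an arbitrary instance with rational channels and finite $\gamma_{\rm o}(R)$, outputs a number within $\Delta$ of $\gamma_{\rm o}(R)$. This holds even if $\mathcal A$ is required to be a vector space over $\mathbb F_2$.*

Theorem 3 excludes every general characterization of $\gamma_{\rm o}(R)$ that can be evaluated numerically, including multi-letter formulas with a computable speed of convergence. Whether the exponent is positive is a much simpler question.

**Theorem 4.** *For every $R\geqslant0$, the following are equivalent: (i) $\gamma_{\rm o}(R)>0$; (ii) $\gamma_{\rm b}(R)>0$; (iii) $P^{\theta'}\neq P^\theta\circ P_W$ for all $\theta\neq\theta'$ and all $P_W$.*

We first explain the ideas behind these results. A blind adversary is defeated by drawing the commands from a short public list. Without a key, the decision maker does not know which entry was drawn, so the adversary may imitate another one. This attack is related to trans-symmetrization [13] and produces $D^\times$. Noise alone may cause the same confusion, which produces $C^\times$.

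An observing adversary can learn the entry of a short list, so some features of the commands must remain unpredictable throughout. This imposes lower bounds on entropies. Randomness unknown to the decision maker also blurs its observations, which imposes upper bounds on other entropies. Suitable bounds of both kinds force the commands to encode a finite permutation action with prescribed local structure, and the existence of such an action is undecidable. Theorem 4 is proved in Appendix C.

## IV. Achievability Proof of Theorem 2

Let $R=0$. Fix a design with atoms $Q_u$ and weights $P_U(u)$, a positive $\Lambda$ strictly below all its terms in (2), and an integer $N\geqslant2$. Let $G=(U,A(1),\dots,A(N))$, where the $A(m)$ are i.i.d. with law $Q_U$ given $U$. Choose deterministic sequences $g^n$ whose types converge to $P_G$.

The controller draws $M$ uniformly from $[1;N]$ and sends the component $a(M)$ of each $g_t$. Let $P^{\theta,m}(y|g)\triangleq P^\theta(y|a(m))$ and
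$$d(\theta,m)\triangleq D\big(\hat p_{y^n|g^n}\,\big\|\,P^{\theta,m}\,\big|\,\hat p_{g^n}\big).$$
Call $\theta$ *plausible* if $\min_md(\theta,m)<\Lambda$. The decision is the plausible hypothesis if there is exactly one, and $-1$ otherwise.

*No attack.* Whenever both divergences are finite, $\ell D(v\|p)+(1-\ell)D(v\|p')\geqslant c_\ell(p,p')$. Hence, if $d(\theta,m)$ and $d(\theta',m')$ are both below $\Lambda$, then $C(P^{\theta,m}\|P^{\theta',m'}|\hat p_{g^n})<\Lambda$. The lower limit of the left side is at least $C^=_{\theta\theta'}$ if $m=m'$, and at least $C^\times_{\theta\theta'}$ otherwise. For large $n$, two hypotheses are therefore never plausible together. The method of types gives
$$P^n_{E,0}\leqslant\max_\theta\mathbb P(d(\theta,M)\geqslant\Lambda\mid\theta,W^n=0)\leqslant\mathrm{poly}(n)2^{-n\Lambda}.$$

*Under attack.* It suffices to consider deterministic $w^n$. Take a worst pair $(\theta,w^n)$ for each $n$. Pass to a subsequence that attains $\limsup P^n_{E,-1}$, on which $\theta$ is fixed and the joint type of $(g^n,w^n)$ converges to some $P_{GW}$. Under this law, set
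$$j_m\triangleq\max_{m'\neq m}I(A(m);W|U,A(m')).$$
We claim that
$$\sum_mj_m\leqslant4\log|\mathcal A|.\tag{3}$$
Let $m'(m)$ attain the maximum. For any $\mathcal I\subset[1;N]$, conditional independence of the $A(m)$ yields
$$\sum_{m\in\mathcal I,\ m'(m)\notin\mathcal I}j_m\leqslant\sum_{m\in\mathcal I}I(A(m);W|U,A(\mathcal I^c))\leqslant I(A(\mathcal I);W|U,A(\mathcal I^c))\leqslant\log|\mathcal A|.$$
Averaging over a uniformly random $\mathcal I$ proves (3). Conditional independence also gives $I(A(m);W|U)\leqslant j_m$.

Given $M=m$, the joint type of $(g^n,Y^n)$ converges in probability to the law of $(G,Y)$ with $Y\sim P^\theta(\cdot|A(m)+W)$. By convexity,
$$D(P_{Y|G}\|P^{\theta',m'}|P_G)\geqslant\mathbb E\Big[D\big(P_{Y|U,A(m),A(m')}\,\big\|\,P^{\theta'}(\cdot|A(m'))\big)\Big].\tag{4}$$
The right side is lower semicontinuous in the law of $(U,A(m),A(m'),W)$. It is at least $D^\times_{\theta\theta'}$ if $m'\neq m$ and $I(A(m);W|U,A(m'))=0$. It is at least $D^=_{\theta\theta'}$ if $m'=m$ and $I(A(m);W|U)=0$.

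By compactness, there is $\epsilon_0>0$, independent of $N$, such that $j_m<\epsilon_0$ makes (4) exceed $\Lambda$ for all $\theta'\neq\theta$ and all $m'$. For such $m$, lower semicontinuity shows that a wrong hypothesis is plausible with vanishing probability. By (3),
$$\limsup_nP^n_{E,-1}\leqslant\frac{4\log|\mathcal A|}{\epsilon_0N}.$$
Letting $N$ grow slowly enough with $n$ achieves $\Lambda$.

For $R>0$, take $K=M$ and call $\theta$ plausible if $d(\theta,M)<\Lambda$. Only $D^=$ and $C^=$ then occur, and designs with one atom give (1).

**Remark 1.** If $R\geqslant\log|\mathcal A|$, then $\gamma_{\rm o}(R)=\gamma^*$, in line with the shared-randomness result of [7]. Take $K=A^n$ i.i.d. with law $Q$, conditioned on the event that its type is within $n^{-1/3}$ of $Q$, and use the test above with $g^n=A^n$. This event has probability tending to one. For i.i.d. commands and any observing attack, Azuma's inequality puts the joint type of $(A^n,W^n,Y^n)$ within $o(1)$ of $Q(a)\hat p_{W^n}(w)P^\theta(y|a+w)$ with high probability. Wrong hypotheses are then implausible as before. The converse follows from Theorem 2.

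## V. Converse Proof of Theorem 2

Let $\gamma>0$ be achievable. Suppose an event has probability tending to one under a law $P$, and probability at most $P^n_{E,0}$ under a law $P'$. Data processing gives
$$D(P\|P')\geqslant n(\gamma-o(1)).\tag{5}$$

We first make the commands nearly pairwise independent by the conditioning argument of [14]. Fix an integer $L$. For any indices $t_0,\dots,t_L$,
$$\sum_{j=1}^LI(A_{t_0};A_{t_j}|A_{t_1},\dots,A_{t_{j-1}})\leqslant\log|\mathcal A|.$$
Average over independent uniform indices and apply Markov's inequality. This yields an event that fixes fewer than $L$ commands, has probability at least $|\mathcal A|^{-L}/2$, and conditioned on which
$$\frac1{n^2}\sum_{s,t}I(A_s;A_t)\leqslant\frac{2\log|\mathcal A|}L.\tag{6}$$
Conditioning the policy on this event multiplies both error probabilities by at most a constant, so we may assume (6). Let $Q_t$ be the law of $A_t$, let $\nu_n$ be the empirical distribution of $Q_1,\dots,Q_n$, and let $A'^n$ be an independent copy of $A^n$. Fix $\theta\neq\theta'$.

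*Divergence terms.* Under $\theta$, let the adversary draw independent offsets, using at time $t$ the minimizer for $Q_t$ in the definition of $D^=$. The resulting law of $(K,A^n,Y^n)$ has divergence $nD^=_{\theta\theta'}(\nu_n)$ from its law under $\theta'$ without attack. Applying (5) to $\{\phi\neq\theta'\}$ gives $D^=_{\theta\theta'}(\nu_n)\geqslant\gamma-o(1)$.

If $R=0$, let the adversary instead draw $A'^n$ and use at time $t$ the minimizer for $(Q_t,A'_t)$ in the definition of $D^\times$. Compare the resulting law of $(A^n,A'^n,Y^n)$ with the one in which $Y_t\sim P^{\theta'}(\cdot|A'_t)$. The divergence is $nD^\times_{\theta\theta'}(\nu_n)$. Under the second law, $Y^n$ is distributed as under $\theta'$ without attack. Hence $D^\times_{\theta\theta'}(\nu_n)\geqslant\gamma-o(1)$.

*Chernoff terms.* Let $P,P'$ be the output laws of sequences $a^n,a'^n$ under $\theta,\theta'$, and let $T$ be the joint type of the sequences. Set $C(T)\triangleq\max_\ell\sum_{a,a'}T(a,a')c_\ell(P^\theta(\cdot|a),P^{\theta'}(\cdot|a'))$. As in [15],
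$$\sum_{y^n}\min(P,P')\geqslant2^{-nC(T)-O(\sqrt n)}\tag{7}$$
uniformly in the sequences. To see this when $C(T)<\infty$, take an optimal $\ell$, and define $P_\ell=2^{nC(T)}P^\ell P'^{1-\ell}$ and $Z=\log(P/P')$ on the common support. Optimality gives $(1-\ell)\mathbb E_\ell Z\geqslant0\geqslant\ell\,\mathbb E_\ell Z$. Thus
$$\min(P,P')=2^{-nC(T)}P_\ell\min\big(2^{(1-\ell)Z},2^{-\ell Z}\big)\geqslant2^{-nC(T)}P_\ell\,2^{-|Z-\mathbb E_\ell Z|}.$$
Jensen's inequality and $\mathrm{Var}_\ell Z=O(n)$ give (7).

For $R=0$, $2P^n_{E,0}$ is at least the expectation of the left side of (7) at $(A^n,A'^n)$. Let $T$ now be the joint type of this pair. By (6) and Pinsker's inequality, each entry of $T$ has variance $O(L^{-1/2})$. Moreover $C(\mathbb ET)=C^\times_{\theta\theta'}(\nu_n)$. If this value is finite, $T$ only charges pairs with finite $c_\ell$, and $C(\cdot)$ is Lipschitz on such types. Jensen's inequality then gives
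$$C^\times_{\theta\theta'}(\nu_n)\geqslant\gamma-O(L^{-1/4})-o(1).$$
The same argument with $(A^n,A^n)$ bounds $C^=_{\theta\theta'}(\nu_n)$, and it applies for every $R$.

Letting $n\to\infty$ and then $L\to\infty$ proves (2). Replacing a design by its mean does not decrease $D^=$ or change $C^=$, so $\gamma_{\rm b}(R)\leqslant\gamma^*$ for all $R$.

*Cardinality and computability.* All terms are lower semicontinuous in the atoms, so the atoms may be taken to have full support. On such designs each term is either always infinite or always finite, according to the zeros of the channels. A finite divergence term minimizes a continuous function over a fixed face of $\mathcal P_{\mathcal A}$. All finite terms are Lipschitz in the atoms and weights, with computable constants.

Once the optimal values of $\ell$ are fixed, there are at most $3|\Theta|(|\Theta|-1)$ distinct expectations to preserve. Carathéodory's theorem gives the bound on the atoms, and a grid search evaluates (1) and (2). ∎

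**Remark 2.** The arguments for $D^=$ and $D^\times$ do not use the group structure. Replace $P^\theta(\cdot|a+w)$ by any finite state-dependent channel, and decide $\theta'$ exactly when it is plausible. Then $\sup_\nu\min(D^=_{\theta\theta'},D^\times_{\theta\theta'})$ is the private-randomness exponent of [7] when the alternative is a single channel, the adversary is non-adaptive, and the type-I error tends to zero.

## VI. Proof of Theorem 3

We reduce from the following problem about entropies.

**Definition 5.** *An* entropy system *on $\mathbb F_2^d$ is a finite list of floors and ceilings. A* floor *is a linear surjection $f:\mathbb F_2^d\to\mathbb F_2^2$. A* ceiling *is a pair $(\Psi,h)$, where $h\geqslant0$ is a computable number and $\Psi$ is a rational channel from $\mathbb F_2^d$ to an alphabet $\mathcal Y_\Psi$ of size at most $2^{h+3}$. A random sequence $B^n$ is* $\delta$-feasible *if, for all floors and ceilings,*
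$$H(f(B^n))\geqslant n(2-\delta),\qquad H(\Psi(B^n))\leqslant n(h+\delta).$$

**Proposition 6.** *There is an algorithm that maps each Turing machine to an entropy system, with at least one floor, such that the following hold.*

*(a) If the machine halts, there is for every $n$ a sequence $B^n$ for which each $f(B^n)$ is uniform. Moreover, for each ceiling and each $\delta\in(0,1)$, there is a set $\mathcal T_\Psi$ with*
$$|\mathcal T_\Psi|\leqslant2^{n(h+\delta)+O(1)},\qquad\mathbb P(\Psi(B^n)\notin\mathcal T_\Psi)\leqslant2^{-n\delta^2/4}.$$

*(b) If the machine does not halt, there is $\delta>0$ such that no sequence of any length is $\delta$-feasible.*

The proof is in Appendix A. We now turn such a system and a rational $\delta\in(0,1)$ into an instance.

*Construction.* Let $\eta=\delta^2/4$, choose an integer $k$ with $k\eta\geqslant R+2\Delta+2$, and set $m=4^k$. Let $u$ be uniform on $\mathbb F_2^{2k}$. Let $q$ be the distribution on $\mathbb F_2^{2k}$ with $q(0)=2^{3m}q(y)$ for all $y\neq0$. Then
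$$\Gamma\triangleq D(u\|q)=\log(2^{3m}+m-1)-2k-3$$
satisfies $4k<\Gamma\leqslant3m$.

An action is a pair $(\mu,b)\in\mathbb F_2^{3m}\times(\mathbb F_2^d)^k$, so $n$ commands contain a sequence $B^{kn}$. Each floor and each ceiling contributes two hypotheses. Different pairs use disjoint output alphabets, so the first observation identifies the pair under any attack.

- *Floor $f$.* Under $\theta_f$, the observation is $(\mu,f(b))$. Under $\theta'_f$, it consists of a uniform element of $\mathbb F_2^{3m}$ and an independent sample from $q$, whatever the action.
- *Ceiling $(\Psi,h)$.* Under $\theta_\Psi$, the observation is $\Psi(b)\in\mathcal Y_\Psi^k$ with probability $c$, and otherwise a symbol reserved for $\theta_\Psi$. Under $\theta'_\Psi$, each element of $\mathcal Y_\Psi^k$ has probability $c'$, and the remaining mass goes to a symbol reserved for $\theta'_\Psi$.

Here $c$ and $c'$ are rationals such that
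$$0\leqslant-\log c-(\Gamma-k\eta)\leqslant1,\qquad0\leqslant-\log c'-\big(\Gamma+k(h+\delta)\big)\leqslant1.\tag{8}$$
Since $c<1$ and $c'|\mathcal Y_\Psi|^k\leqslant2^{3k-\Gamma}<1$, both reserved symbols have positive probability.

*If the machine halts, then $\gamma_{\rm o}(R)\geqslant\Gamma$.* The controller sends $\mu=0$ together with the sequence $B^{kn}$ of Proposition 6(a). No key is used.

For a ceiling pair, the decision follows a reserved symbol if one appears. Otherwise it is $\theta_\Psi$ if $Y^n\in\mathcal T_\Psi$, and $\theta'_\Psi$ if not. Without attack, the two error probabilities are at most $c^n2^{-kn\eta}$ and $c'^n|\mathcal T_\Psi|$. Both are $O(2^{-n\Gamma})$ by (8). Under any attack, a reserved symbol appears with probability tending to one.

For a floor pair, the decision is $\theta_f$ if all first components are zero. Otherwise it is $-1$ if the type of the second components is within $n^{-1/3}$ of $u$, and $\theta'_f$ if not. Under $\theta'_f$, with or without attack, the error probability is at most $2^{-3mn}+2^{-n(\Gamma-o(1))}$ by Sanov's theorem. Under $\theta_f$ without attack there is no error.

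Finally, consider $\theta_f$ under attack, and let $F_t\in\mathbb F_2^{2k}$ be the value of $f(b)$ for the $t$th command. The offset $W_t$ is a function of $F^{t-1}$ and private randomness, while $F^n$ is uniform. The second components are therefore i.i.d. with law $u$, and the decision $\theta'_f$ has vanishing probability.

*If $\gamma_{\rm o}(R)>\gamma_0\triangleq\Gamma-k\eta+1$, then a $2\delta$-feasible sequence exists.* Take policies that achieve an exponent above $\gamma_0$.

Under $\theta_f$, the adversary recovers $F^{t-1}$ from $Y^{t-1}$ and its own offsets. Let $\pi_t$ be the conditional law of $F_t$ given $F^{t-1}$. The adversary adds fresh uniform bits to $\mu$, and shifts $b$ so that the most likely value of $F_t$ is moved to $0$. Let $\tilde\pi_t$ be the shifted law, and set $z=m\max_y\pi_t(y)$. Since $D(\pi_t\|u)\leqslant\log z\leqslant\frac32(z-1)$,
$$D(\tilde\pi_t\|q)=D(\pi_t\|u)+\Gamma-3(z-1)\leqslant\Gamma-\big(2k-H(\pi_t)\big).$$

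The past second components determine $F^{t-1}$, and conversely. By the chain rule and $I(K;Y^n)\leqslant nR$, the divergence of the attacked law of $(K,Y^n)$ from its law under $\theta'_f$ is at most
$$n\Gamma-\big(2kn-H(f(B^{kn}))\big)+nR.$$
By (5), this is at least $n\gamma_0$ for large $n$. As $R\leqslant k\eta$, we obtain $H(f(B^{kn}))\geqslant kn(2-2\eta)$.

Next, consider $\theta_\Psi$ without attack, conditioned on the absence of reserved symbols. The conditional error probability is at most $c^{-n}P^n_{E,0}$, which vanishes because $-\log c\leqslant\gamma_0$. The divergence of this conditional law of $(K,Y^n)$ from the law under $\theta'_\Psi$ is
$$-n\log c'-H(\Psi(B^{kn})|K)\leqslant-n\log c'-H(\Psi(B^{kn}))+nR.$$
By (5) and (8), $H(\Psi(B^{kn}))\leqslant kn(h+\delta+2\eta)$ for large $n$. Since $2\eta\leqslant\delta$, the sequence $B^{kn}$ is $2\delta$-feasible. The attack on a floor also shows that $\gamma_{\rm o}(R)\leqslant\Gamma+R<\infty$.

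*End of the proof.* If the machine halts, then $\gamma_{\rm o}(R)\geqslant\Gamma$ for every $\delta$. If it does not, then $\gamma_{\rm o}(R)\leqslant\gamma_0\leqslant\Gamma-2\Delta-1$ for all small $\delta$. An algorithm with error at most $\Delta$ separates these two ranges. Running it for $\delta=\frac12,\frac13,\dots$ would certify, in finite time, exactly those machines that never halt. This contradicts the undecidability of the halting problem. ∎

## VII. Numerical Example

Let $\mathcal A=\mathbb F_2$ and $\Theta=\{0,1,2,3\}$, with the channels of Table I. Write $\alpha=\log\frac53$ and $\kappa=\log\frac{10}9$.

TABLE I. Observation under action $x$, with $Z\sim\mathrm{Bernoulli}(0.1)$. The pairs $\{0,1\}$ and $\{2,3\}$ use disjoint alphabets.

| $\theta$ | Observation |
|---|---|
| 0 | $x$ |
| 1 | $Z$ |
| 2 | $x+Z$ with probability $0.9$, otherwise a reserved symbol |
| 3 | $x+1+Z$ with probability $0.9$, otherwise another reserved symbol |

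Deterministic commands achieve no positive exponent, since the offsets $W_t=a_t+Z_t$ make $\theta=0$ identical to $\theta=1$. For a design $\nu$, let $z=1-2Q(1)$ and $v=\mathbb E[z^2]$. Direct computation gives
$$D^=_{01}=D^\times_{01}=\alpha-\mathbb E[\log\cosh(z\ln3)],\qquad C^=_{23}=\kappa+\alpha,\qquad C^\times_{23}=\kappa+\alpha\frac{1+v}2.$$
When $\mathbb E[z]=0$, both Chernoff terms of the pair $\{0,1\}$ equal $\log\frac{10}3$ and are inactive. The remaining terms are infinite.

Since $\log\cosh(z\ln3)$ is concave in $z^2$, we have $D^=_{01}\leqslant\alpha(1-v)$, with equality when $z\in\{0,\pm1\}$. Balancing this against $C^\times_{23}$ yields
$$\gamma_{\rm b}(0)=\tfrac23\log\tfrac{50}{27}\approx0.593,\qquad\gamma^*=\log\tfrac53\approx0.737.$$
An optimal design uses uniformly random commands about $80\%$ of the time and public constants otherwise. The keyless exponent lies strictly between zero and the keyed one, so Ahlswede's dichotomy for the capacity of arbitrarily varying channels [16] has no counterpart here.

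## VIII. Conclusion

For open-loop controlled sensing with corrupted commands and a rate-limited key, the optimal exponent has a single-letter form against blind adversaries and is uncomputable against observing ones. The two exponents are positive together. Our hard instances have unbounded hypothesis sets and alphabets, channels with zero entries, and $\log|\mathcal A|>R$. We do not know whether uncomputability persists for two hypotheses.

## Appendix A: Proof of Proposition 6

Let $\mathcal F$ be a finite subset of the free group on a finite set $\mathcal S$, and let $\mathcal D$ be a family of subsets of $\mathcal F$. Permutations $(\tau_s)_{s\in\mathcal S}$ of a nonempty finite set extend to an action, with $\tau_{gg'}=\tau_g\tau_{g'}$. Call a point $t$ *valid* if $\{g\in\mathcal F:\tau_gt=t\}\in\mathcal D$.

**Theorem 7** ([10, Theorem 7.3] and [11, Theorem 1.1]). *There is an algorithm that maps each Turing machine to a triple $(\mathcal S,\mathcal F,\mathcal D)$ with the following properties. If the machine halts, some finite action has only valid points. Otherwise, there is $\rho>0$ such that every finite action has at least a fraction $\rho$ of invalid points.*

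This form is obtained by taking the conjunction of the challenges of positive probability in the subgroup test of [10]. We may assume $\mathcal D\neq\emptyset$, since otherwise the machine does not halt and we output a fixed infeasible system.

*The system.* Let $\mathcal B\supset\mathcal S\cup\mathcal F$ be a finite set of reduced words that is closed under prefixes, and let $e$ be the identity. A letter consists of bits $x^g$ for $g\in\mathcal B$, bits $z^s$ for $s\in\mathcal S\cup\{e\}$, and label bits. The label bits specify an element of $\mathcal D$ through a fixed surjection. A sequence $B^n$ thus has rows $X^g,Z^s\in\mathbb F_2^n$ and labels $L_t\in\mathcal D$.

The *matching channel* acts on two bits. It independently flips each with probability $1/4$ and erases each with probability $1/2$. Let $\iota\triangleq1-h_b(3/8)$. The constraints are as follows.

1. Every pair $(x^g,z^s)$ is a floor.
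2. Every label bit, observed without noise, has ceiling $0$.
3. The matching channel has ceiling $3-\iota/4$ on the pairs $(x^e,x^g)$ and $(z^e,z^s)$. It has the same ceiling on $(x^g+z^e,\ x^{gs}+z^s)$ whenever $s\in\mathcal S$ and $g,gs\in\mathcal B$.
4. For each $g\in\mathcal F$, the following channel has ceiling $15/4$. It tosses fair coins $N,N',N''$. It reveals $x^e$ if $N=1$, reveals $x^g$ if $N=\mathbb 1(g\in L)$, and erases these bits otherwise. It also outputs $N'$, $N''$ and one more bit, which is fresh and uniform if $g\in L$ and $N'=N''=1$, and zero otherwise.

The output alphabets have at most $2$, $9$ and $72$ letters, as Definition 5 requires.

For constraint 4, let $I=\{t:N_t=1\}$ and $J=\{t:N_t=\mathbb 1(g\in L_t)\}$. For fixed labels and a permutation $\tau_g$, let $e_g$ be the number of $t$ with $\mathbb 1(\tau_gt=t)\neq\mathbb 1(g\in L_t)$. Then
$$\mathbb E|I\cup\tau_gJ|+\tfrac14|\{t:g\in L_t\}|=\tfrac34n+\tfrac14e_g.\tag{9}$$
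Indeed, $\tau_gt$ lies in $I\cup\tau_gJ$ with probability $3/4$ if $\tau_gt\neq t$. If $\tau_gt=t$, the probability is $1/2$ when $g\in L_t$ and $1$ otherwise.

*Proof of (a).* Suppose first that $n$ is a multiple of the size of an action with only valid points, and let $\tau$ consist of disjoint copies of it. Let $\xi,\zeta\in\mathbb F_2^n$ be independent and uniform, and set
$$X^g=\xi\circ\tau_g,\qquad Z^s=\zeta\circ\tau_s,\qquad L_t=\{g\in\mathcal F:\tau_gt=t\}.$$
The floors are uniform and the labels are deterministic.

In each pair of constraint 3, the first row is uniform and the second is a fixed rearrangement of it. In particular, $X^{gs}+Z^s=(X^g+Z^e)\circ\tau_s$. The negative log-probability of the output is thus a sum of $n$ i.i.d. terms, each with mean $3-\iota/4$ and a range of length at most $3$.

In constraint 4, the negative log-probability equals
$$3n+|I\cup\tau_gJ|+|\{t:g\in L_t,\ N'_t=N''_t=1\}|.$$
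Its mean is $15n/4$ by (9), and the coins of one time step change it by at most $3$.

In each case, let $\mathcal T_\Psi$ consist of the outputs of probability at least $2^{-n(h+\delta)}$. McDiarmid's inequality bounds the probability of its complement by $\exp(-2n\delta^2/9)\leqslant2^{-n\delta^2/4}$. For other values of $n$, truncate the construction for the next multiple.

*Proof of (b).* Suppose that $\delta$-feasible sequences $B^n$ exist along some sequence $\delta\to0$. Here and in Appendix B, $o(1)$ denotes a quantity that vanishes along this sequence, and $o(n)=n\cdot o(1)$. We use repeatedly that a binary vector of expected weight $o(n)$ has entropy $o(n)$. The main step is the following lemma.

**Lemma 8.** *Let $U,V\in\mathbb F_2^n$ each have entropy $n-o(n)$. Suppose that the output of the matching channel on $(U,V)$ has entropy at most $n(3-\iota/4)+o(n)$. Then there is a variable $\Omega$, generated from $(U,V)$ and fresh randomness, with $I(\Omega;U,V)=o(n)$, which determines a permutation $\pi$ and a vector $b$ such that*
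$$\mathbb E\,d_H(V,\ U\circ\pi+b)=o(n).$$

By the floors, the lemma applies to every pair in constraint 3. Use independent randomness in each application, and let $\Omega$ collect the resulting variables and the labels. Then $I(\Omega;B^n)=o(n)$. Writing $\xi=X^e$ and $\zeta=Z^e$, we have
$$H(\xi,\zeta|\Omega)=2n-o(n).\tag{10}$$

Write $\approx$ for equality up to an additive vector determined by $\Omega$ and an error of expected weight $o(n)$. There are permutations determined by $\Omega$ such that
$$X^g\approx\xi\circ\sigma_g,\qquad Z^s\approx\zeta\circ\tau_s,\qquad X^{gs}+Z^s\approx(X^g+\zeta)\circ\pi,$$
where $\sigma_e$ is the identity and $\pi$ depends on $(g,s)$. Hence the $n$ linear forms
$$\xi_{\sigma_{gs}t}+\xi_{\sigma_g\pi t}+\zeta_{\tau_st}+\zeta_{\pi t},\qquad t\in[1;n],$$
have joint entropy $o(n)$ given $\Omega$. By (10), their rank $r$ has expectation $o(n)$.

A basis chosen among these forms involves at most $4r$ variables, and every nonzero form contains one of them. Each variable occurs in at most two forms, so at most $8r$ forms are nonzero. A zero form means that $\pi t=\tau_st$ and $\sigma_{gs}t=\sigma_g\tau_st$.

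Extend $(\tau_s)_{s\in\mathcal S}$ to an action $\tau$. By induction on the length of $g\in\mathcal B$, the permutations $\sigma_g$ and $\tau_g$ differ at $o(n)$ points in expectation. For a word $g$ ending in $s^{-1}$, the induction uses the pair $(g,gs)$. Thus $X^g\approx\xi\circ\tau_g$.

Finally, condition the output of constraint 4 on $\Omega$. The coins contribute $3n$ bits of entropy, and the extra bits contribute $\frac14\mathbb E|\{t:g\in L_t\}|$. The revealed bits determine $\xi$ on $I\cup\tau_gJ$ up to an error of entropy $o(n)$. By (10), they contribute at least $\mathbb E|I\cup\tau_gJ|-o(n)$. By (9), the output entropy is at least
$$\tfrac{15}4n+\tfrac14\mathbb E[e_g]-o(n).$$
The ceiling forces $\mathbb E[e_g]=o(n)$ for every $g\in\mathcal F$. Since all labels lie in $\mathcal D$, some realization of $\tau$ has $o(n)$ invalid points. This contradicts Theorem 7. ∎

## Appendix B: Proof of Lemma 8

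*Step 1: the entropy at all erasure rates.* Let $\hat U,\hat V$ be obtained from $U,V$ by flipping each bit with probability $1/4$. Let $I,J\subset[1;n]$ contain each index independently with probabilities $\alpha,\beta$. Define
$$\Phi(\alpha,\beta)\triangleq\tfrac1nH(\hat U_I,\hat V_J|I,J),\qquad\Xi(\alpha,\beta)\triangleq\Phi(\alpha,\beta)-(\alpha+\beta-\iota\alpha\beta).$$
Set $O=(I,J,\hat U_I,\hat V_J)$. Differentiating in the individual inclusion probabilities gives
$$-n\,\partial_\alpha\partial_\beta\Phi=\frac{\sum_{u,t}I(\hat U_u;\hat V_t|O)}{(1-\alpha)(1-\beta)},\qquad-n\,\partial_\alpha^2\Phi=\frac{\sum_{u\neq u'}I(\hat U_u;\hat U_{u'}|O)}{(1-\alpha)^2},\tag{11}$$
and similarly for $\partial_\beta^2\Phi$. In particular, $\Xi$ is concave in each variable.

We have $H(\hat U),H(\hat V)\geqslant n-o(n)$, and
$$H(V|\hat U)\geqslant H(V)-I(U;\hat U)\geqslant nh_b(1/4)-o(n).$$
Mrs. Gerber's lemma [17], in conditional form, states that independent flips with probability $p'$ turn a conditional entropy of at least $nh_b(p)$ into one of at least $nh_b(p+p'-2pp')$. Hence $H(\hat V|\hat U)\geqslant n(1-\iota)-o(n)$.

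It follows that $\Xi\geqslant-o(1)$ at the corners of $[0,1]^2$, and therefore everywhere. By assumption, $\Xi(\frac12,\frac12)\leqslant o(1)$. Concavity gives
$$4\,\Xi(\tfrac12,\tfrac12)\geqslant\Xi(\alpha,\beta)+\Xi(1-\alpha,\beta)+\Xi(\alpha,1-\beta)+\Xi(1-\alpha,1-\beta),$$
so $\sup|\Xi|\leqslant\epsilon^3$ for some positive $\epsilon=o(1)$.

*Step 2: pairwise informations.* Draw $(\alpha,\beta)$ uniformly from $[\epsilon,2\epsilon]^2$ and let $\Omega=(\alpha,\beta,O)$. Then $I(\Omega;U,V)\leqslant4\epsilon n$. The average of $-\partial_\alpha\partial_\beta\Phi$ over this square is a mixed finite difference, and is at least $\iota-4\epsilon$. For each $\beta$, concavity bounds the average of $-\partial_\alpha^2\Phi$ by
$$\epsilon^{-2}\big[\Phi(\epsilon,\beta)-\Phi(0,\beta)-\Phi(3\epsilon,\beta)+\Phi(2\epsilon,\beta)\big]\leqslant4\epsilon.$$
By (11),
$$\sum_{u,t}I(\hat U_u;\hat V_t|\Omega)\geqslant\iota n-o(n),\tag{12}$$
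$$\sum_{u\neq u'}I(\hat U_u;\hat U_{u'}|\Omega)+\sum_{t\neq t'}I(\hat V_t;\hat V_{t'}|\Omega)=o(n).\tag{13}$$

*Step 3: the correlations are nearly perfect.* Write bits as $\pm1$. Let $m_u=\mathbb E[U_u|\Omega]$ and $m'_t=\mathbb E[V_t|\Omega]$, and define
$$\bar U_u=(U_u-m_u)\mathbb 1(u\notin I),\qquad\bar V_t=(V_t-m'_t)\mathbb 1(t\notin J),\qquad r_{ut}=\mathbb E[\bar U_u\bar V_t|\Omega].$$
Let $S_U=\sum_{u\neq u'}\mathbb E[\bar U_u\bar U_{u'}|\Omega]^2$, and define $S_V$ likewise. The flips at unrevealed positions are independent of $(U,V,\Omega)$ and divide covariances by $4$. Pinsker's inequality and (13) therefore give $\mathbb E[S_U+S_V]=o(n)$.

Let $(\bar U',\bar V')$ be a conditionally independent copy of $(\bar U,\bar V)$. For index sets $\mathcal I,\mathcal J$ determined by $\Omega$, the Cauchy–Schwarz inequality gives
$$\sum_{\mathcal I\times\mathcal J}r_{ut}^2=\mathbb E\Big[\sum_{u\in\mathcal I}\bar U_u\bar U'_u\sum_{t\in\mathcal J}\bar V_t\bar V'_t\,\Big|\,\Omega\Big]\leqslant\sqrt{(|\mathcal I|+S_U)(|\mathcal J|+S_V)}.\tag{14}$$
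In particular, $\mathbb E\sum r_{ut}^2\leqslant n+o(n)$.

Since $H(U|\Omega),H(V|\Omega)\geqslant n-o(n)$, we have $\mathbb E[\sum m_u^2+\sum m_t'^2]=o(n)$. There is thus $\epsilon'=o(1)$ such that, in expectation, only $o(n)$ of these means exceed $\epsilon'$ in absolute value. By (14), the pairs that involve such an index contribute $o(n)$ to $\mathbb E\sum r_{ut}^2$.

For $u\notin I$ and $t\notin J$, the conditional law of $(\hat U_u,\hat V_t)$ is
$$p(x,y)=\tfrac14\big[(1+ax)(1+a'y)+rxy/4\big],\qquad(a,a',r)=(m_u/2,\ m'_t/2,\ r_{ut}).$$
Its mutual information has the form $r^2\psi(a,a',r)$, with $\psi$ continuous on $[-\frac12,\frac12]^2\times[-1,1]$. This holds because $((1+v)\ln(1+v)-v)/v^2$ extends continuously to $[-1,\infty)$ and $(1+ax)(1+a'y)\geqslant\frac14$. Moreover,
$$\psi(0,0,r)=\frac{1-h_b(\frac12-\frac r8)}{r^2}$$
is a power series in $r^2$ with positive coefficients. It increases strictly in $|r|$, up to the value $\iota$ at $|r|=1$.

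Pairs with a revealed index carry no information and have $r_{ut}=0$. Thus (12) becomes
$$\iota n-o(n)\leqslant\mathbb E\sum_{u,t}r_{ut}^2\,\psi(0,0,r_{ut})\leqslant\iota\,\mathbb E\sum_{u,t}r_{ut}^2\leqslant\iota n+o(n).$$
For each fixed $\chi>0$, the pairs with $|r_{ut}|<1-\chi$ therefore contribute only $o(n)$ to $\mathbb E\sum r_{ut}^2$. Let $\chi\to0$ slowly, and join $u$ to $t$ by an edge when $|r_{ut}|\geqslant1-\chi$. The expected number of edges is at least $n-o(n)$.

*Step 4: the edges nearly form a matching.* Consider an edge with $s=\mathrm{sign}(r_{ut})$. It satisfies $\mathbb E[(\bar V_t-s\bar U_u)^2|\Omega]\leqslant2\chi$ and $m_u^2,m_t'^2\leqslant2\chi$, so $\mathbb P(V_t\neq sU_u|\Omega)\leqslant3\chi$.

If $t$ and $t'$ have a common neighbor, then $|\mathbb E[\bar V_t\bar V_{t'}|\Omega]|\geqslant1-\chi-\sqrt{2\chi}\geqslant\frac12$. Let $n_t$ count the indices $t'\neq t$ that share a neighbor with $t$. Then $\sum_tn_t\leqslant4S_V$.

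Take a non-isolated edge $(u,t)$ with $\deg u\geqslant\deg t$. Then $\deg u\geqslant2$ and $\deg t\leqslant\deg u\leqslant n_t+1\leqslant2n_t$. There are at most $8S_V$ such edges, and symmetrically at most $8S_U$ other non-isolated edges.

The isolated edges therefore form a matching of expected size $n-o(n)$. Extend it to a permutation $\pi$, and let $b$ record the signs. ∎

## Appendix C: Proof of Theorem 4

We have $\gamma_{\rm o}(0)\leqslant\gamma_{\rm o}(R)\leqslant\gamma_{\rm b}(R)\leqslant\gamma^*$, and $\gamma^*=0$ if (iii) fails. It remains to show that (iii) implies $\gamma_{\rm o}(0)>0$. The scheme combines delayed disclosure [18] with on-off signaling in the spirit of integrity codes [19].

A block starts with a uniform command $A$, followed by one segment for each $a\in\mathcal A$. Segment $A$ contains a fixed pilot in which every command appears $L$ times. The other segments have the same length and contain i.i.d. uniform commands.

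Fix $\theta\neq\theta'$. By (iii) and the separating hyperplane theorem, there are a function $s:\mathcal A\times\mathcal Y\to[0,1]$ and numbers $v<v'$ with the following properties. The mean of $s(A,Y_1)$ is $v'$ under $\theta'$ without attack. It is at most $v$ under $\theta$ with any offset independent of $A$.

Under $\theta$ and any attack, the observations in a segment $a\neq A$ are i.i.d. with law $\bar P^\theta=|\mathcal A|^{-1}\sum_xP^\theta(\cdot|x)$. By (iii) with uniform $P_W$, some row of $P^{\theta'}$ differs from $\bar P^\theta$. For any $\epsilon>0$ and large $L$, some test therefore accepts such a segment with probability at most $\epsilon$, and accepts the unattacked pilot under $\theta'$ with probability at least $1-\epsilon$. Let
$$S_{\theta\theta'}=\sum_as(a,Y_1)\,\mathbb 1(\text{segment }a\text{ is accepted}).$$
Its mean is at least $v'-\epsilon$ under $\theta'$ without attack. Under $\theta$ with any attack, its mean is at most $v+|\mathcal A|\epsilon$, even conditionally on earlier blocks. Choose $L$ so that these bounds are separated for all pairs, and repeat the block independently.

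Declare $\theta'$ if it is the only hypothesis such that, for every $\theta\neq\theta'$, the average of $S_{\theta\theta'}$ exceeds the midpoint of its two bounds. Otherwise declare $-1$. The absence of an attack is a special case of an attack, so the Azuma–Hoeffding inequality makes both error probabilities exponentially small. ∎
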